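# Characterizing Optimal Flexibility Portfolios Using a Work Transfer Rule

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bassamboo, Chu and Randhawa on flexible capacity. If resource costs are supermodular and an optimum exists, then some optimal portfolio has the property that any two of its resources, one of which dominates the other, differ on at most one product. The finite set of available resources is assumed to be closed under swapping one processing rate between comparable resources. The original proof uses this assumption implicitly, and we show that it cannot be dropped. Our proof consists of one formula for transferring work, valid for both indivisible and divisible resources, and a lexicographic tie-break.

*Key words*: Flexibility, capacity portfolios, supermodular costs, exchange arguments

## 1. Introduction

A firm that faces random demand for $n$ products must decide which resources to buy, each resource being described by the rates at which it processes the products. Jordan and Graves (1995) showed that resources of limited flexibility, arranged in a chain, can capture much of the benefit of full flexibility. For newsvendor networks with linear shortage penalties and affine flexibility costs, Bassamboo, Randhawa and Van Mieghem (2010) showed that a symmetric system needs at most two adjacent levels of flexibility. Bassamboo, Chu and Randhawa (2013), henceforth BCR, obtained a structural theorem for arbitrary shortage costs, service constraints and processing rates. Under supermodular resource costs, they find an optimal portfolio whose comparable resources differ on at most one product.

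In this paper, we give a simpler proof of that theorem, including their result on the submodularity of performance regions. We keep their exchange step, in which two comparable resources are replaced by two intermediate ones, and like them we need an optimum to exist and the intermediate resources to be available. Their proof, the only earlier one that we know of, justifies the step by computing sums of performance regions for indivisible resources and passing to divisible resources through convex hulls. It concludes with a quadratic potential. We instead write down what work each new resource does, and conclude by breaking ties in a fixed order.

Section 2 gives the rule for transferring work, and Section 3 applies it to capacity portfolios. Section 4 compares the two proofs. All proofs are in the Appendix, and they use no outside results.

**Notation.** For $x,y\in\mathbb{R}^n_+$, we write $x\vee y$, $x\wedge y$ and $x\circ y$ for the component-wise maximum, minimum and product, and $|x|=\sum_i x_i$. Inequalities between vectors are component-wise, and $x<y$ means $x\le y$ and $x\ne y$. Two vectors are *incomparable* if neither $x\le y$ nor $y\le x$. Proposition and equation numbers attributed to BCR are those of their manuscript.

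## 2. Transferring Work Between Resources

A *resource* is a vector $r\in\mathbb{R}^n_+$, where $r_i$ is the amount of product $i$ that one unit of the resource processes when it works on that product full time.

**Definition 1.** An *allocation* is a vector $p\in\mathbb{R}^n_+$ with $|p|\le 1$. In case A (indivisible resources) $p$ must be integral, while in case B (divisible resources) it need not be. The *output* of a unit of resource $r$ under allocation $p$ is $r\circ p$.

Thus $p_i$ is the fraction of time spent on product $i$. We fix one of the two cases throughout, and every argument applies to either.

**Proposition 1 (Work transfer).** *Let $s,t\in\mathbb{R}^n_+$, $u=s\wedge t$ and $v=s\vee t$. For any allocations $p,q$, there are allocations $p',q'$ such that*

$$s\circ p'+t\circ q'\ \ge\ u\circ p+v\circ q. \tag{1}$$

The rule is to place the work of $v$ first. Each product goes to whichever of $s$ and $t$ is faster at it, and so takes as long as it did before. The time left over is then filled with the work of $u$, which either resource can do.

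In case A, this amounts to the set inclusion $(X\cup Y)+(X\cap Y)\subseteq X+Y$, the easy half of an identity for convex sets usually credited to Sallee (1966). Stating the rule in terms of time makes it cover case B as well.

### 2.1. Example 1: A transfer with three products

Take $s=(1,0,1)$ and $t=(0,1,1)$, so that $u=(0,0,1)$ and $v=(1,1,1)$. Suppose that $v$ spends $1/3$ of its time on product 1 and $2/3$ on product 2, while $u$ works only on product 3. The rule gives product 1 to $s$ and product 2 to $t$. This leaves them $2/3$ and $1/3$ of their time, which together is just enough for product 3.

## 3. Work Transfer and Optimal Flexibility Configurations

Section 3.1 states the model, and Section 3.2 derives the structure of optimal portfolios. Section 3.3 discusses the assumption on the set of available resources.

### 3.1. The model

The available resources form a finite set $S\subset\mathbb{R}^n_+$. A *portfolio* $K\in\mathbb{Z}_+^S$ holds $K_r$ units of resource $r$, each costing $c(r)$, and it *invests in* $r$ if $K_r>0$. We say that $K$ *serves* a vector $x$ if its units can be given allocations whose total output is at least $x$.[^1]

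The firm chooses $K$ and, for each realization of the random demand $D\in\mathbb{R}^n_+$, the satisfied demand $x(D)$. Given a cost function $C:\mathbb{R}^{2n}\to\mathbb{R}$ and a family $G$ of constraint functions $g:\mathbb{R}^{2n}\to\mathbb{R}$, it solves

$$\min_{K,x}\ \ \mathbb{E}\,[C(D,x(D))]+\sum_{r\in S}c(r)K_r \tag{2}$$

$$\text{s.t.}\quad \mathbb{E}\,[g(D,x(D))]\ge 0\quad\text{for } g\in G, \tag{3}$$

$$0\le x(D)\le D\ \text{ and }\ K\text{ serves }x(D)\quad\text{for every } D. \tag{4}$$

No monotonicity or convexity is required of $C$ or $g$. The vector $x(D)$ may also be required to be integral, which has no effect on our arguments. The basic model of BCR is case A with $S=\{0,1\}^n$ and with $D$ and $x(D)$ integral.

We call $c$ *supermodular* if

$$c(s)+c(t)\le c(s\wedge t)+c(s\vee t) \tag{5}$$

whenever all four vectors lie in $S$. This holds, in particular, if $c$ is supermodular in the usual sense on a lattice containing $S$.

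We call $S$ *closed under swaps* if, for all $u\le v$ in $S$ and every $j$, the two vectors obtained by interchanging $u_j$ and $v_j$ also lie in $S$. Every grid $S_1\times\cdots\times S_n$ has this property. So does $\{0,1\}^n$, with or without the zero vector.

[^1]: This is the model expressed by the performance regions (15) and (16) of BCR, on which their proof rests. If $y_{i,r}$ is the amount of product $i$ processed by the units of $r$, the capacity constraint is $\sum_{i:r_i>0}y_{i,r}/r_i\le K_r$. Their constraint (13) is printed without the division by $r_i$.

### 3.2. Analysis

The *performance region* of a resource $r$ is

$$\mathcal{G}(r)=\{y\in\mathbb{R}^n_+ : y\le r\circ p\text{ for some allocation }p\}.$$

Inequality (1) gives at once the submodularity result of BCR (their Propositions 2 and 4). We record it, although the portfolio theorem will not need it.

**Proposition 2.** *In each of cases A and B, for all $s,t\in\mathbb{R}^n_+$,*

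$$\mathcal{G}(s\wedge t)+\mathcal{G}(s\vee t)\subseteq\mathcal{G}(s)+\mathcal{G}(t).$$

*In case A with $s,t\in\{0,1\}^n$, the same holds when each region is restricted to its integer points.*

To state the main result, list the resources of $S$ in nondecreasing order of $|r|$, breaking ties arbitrarily. Then $u$ is listed before $r$ whenever $u<r$. Among the optimal portfolios, keep those with the fewest units of the first resource. Among these, keep those with the fewest units of the second, and so on. The counts are nonnegative integers and $S$ is finite, so if an optimum exists, exactly one portfolio remains. We call it the *first optimal portfolio*.

**Proposition 3.** *In case A or case B, suppose that $c$ is supermodular and that (2)–(4) has an optimal solution. Let $K$ be the first optimal portfolio.*

1. *If $s,t\in S$ are incomparable, then $K$ does not invest in both $s\wedge t$ and $s\vee t$.*
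2. *If $S$ is closed under swaps and $K$ invests in resources $u<v$, then $v-u$ has exactly one nonzero component.*

Part 2 is Proposition 5 of BCR. For $S=\{0,1\}^n$, it says that $v$ processes exactly one more product than $u$, which is their Proposition 3.

The reason is that replacing $s\wedge t$ and $s\vee t$ by $s$ and $t$ loses no output and adds no cost. Since $s\wedge t$ is the earliest of the four resources in the list, the tie-break prefers the new portfolio.

### 3.3. The set of available resources

BCR state their Proposition 5 for a finite set $S$, without mentioning closure. Their proof buys the two resources obtained by a swap, and so presumes that these are available. The following example shows that some such assumption is necessary.

Let $S=\{u,v\}$ with $u=(2,2)$ and $v=(3,3)$, and take the linear cost $c(r)=r_1$. Let $D=(5,0)$ with certainty, $C=0$, and $G=\{g\}$ with $g(D,x)=x_1-D_1$. In both cases A and B, a portfolio is feasible exactly when $2K_u+3K_v\ge5$, and its cost is $2K_u+3K_v$. The only optimum is $K_u=K_v=1$, yet $v-u$ has two nonzero components.

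Part 1 of Proposition 3 holds for every finite $S$, and it excludes every pair $u<v$ for which the exchange of BCR can be carried out within $S$. The conclusion of part 2 also holds if the firm may buy finitely many units from all of $\mathbb{R}^n_+$, provided that $c$ is supermodular there and an optimum exists. It suffices to apply part 2 to a finite grid containing the resources of one optimal portfolio.

## 4. Conclusion

The exchange of two comparable resources for two intermediate ones is due to BCR. It is the reverse of the classical uncrossing operation (see Hurkens, Lovász, Schrijver and Tardos, 1988), and lexicographic tie-breaking is a standard device. Our contribution is to justify the exchange directly, which removes three ingredients of the original proof.

First, BCR expand two sums of performance regions into unions of boxes indexed by pairs of products, and compare these. Our proof of the portfolio theorem uses no sums of sets. Second, they reach case B by identifying its performance region as the convex hull of that of case A, and proving that convex hulls commute with set addition. Here one formula covers both cases, because it preserves integrality. Third, they minimize $\sum_r|r|^2K_r$ over optimal portfolios and use strict convexity to show that the exchange lowers it. Here it is enough to note which of four resources is listed first.

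## Appendix. Proofs

The main theorem requires only the proofs of Propositions 1 and 3.

**Proof of Proposition 1.** Write $q=a+b$, where $a_i=q_i$ if $s_i\ge t_i$ and $a_i=0$ otherwise. Then $s\circ a+t\circ b=v\circ q$. Let $\alpha=|a|\in[0,1]$, and set

$$p'=a+(1-\alpha)p,\qquad q'=b+\alpha p.$$

These vectors are nonnegative, and they are integral if $p$ and $q$ are. Also $|p'|\le\alpha+(1-\alpha)=1$ and $|q'|\le|b|+\alpha=|q|\le1$, so both are allocations. Since $s,t\ge u$,

$$s\circ p'+t\circ q'=v\circ q+\big((1-\alpha)s+\alpha t\big)\circ p\ \ge\ v\circ q+u\circ p.\qquad\blacksquare$$

**Proof of Proposition 2.** Let $z$ belong to the left side. By (1), $0\le z\le s\circ p'+t\circ q'$ for some allocations $p',q'$. Then $y=z\wedge(s\circ p')$ lies in $\mathcal{G}(s)$, and $z-y$ lies in $\mathcal{G}(t)$. Both are integral when $z$, $s$ and $p'$ are. ∎

**Proof of Proposition 3.** For part 1, suppose that $K$ invests in $u=s\wedge t$ and $v=s\vee t$. Form $K'$ by replacing one unit each of $u$ and $v$ with one unit each of $s$ and $t$. By (1), $K'$ serves every vector that $K$ serves, so the firm can keep the same policy $x(\cdot)$. By (5), $K'$ costs no more than $K$, and hence it is optimal. As $s$ and $t$ are incomparable, $s,t,v>u$, so all three are listed after $u$. Thus $K'$ agrees with $K$ on the resources listed before $u$ and has fewer units of $u$. This contradicts the choice of $K$.

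For part 2, suppose that $u_j<v_j$ and $u_k<v_k$ with $j\ne k$. Interchanging $u_j$ and $v_j$ turns $u,v$ into resources $s,t\in S$ with $s\wedge t=u$ and $s\vee t=v$. They are incomparable, because $s_j>t_j$ and $s_k<t_k$. This contradicts part 1. ∎
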